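\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\bu}{\bar{u}}

\allowdisplaybreaks

\begin{document}
\title{The Phase Diagram of Belief Propagation for One Community with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, when belief propagation is exactly Bayes-optimal for detecting one hidden community in a graph of bounded average degree. The community holds $K=\Theta(n)$ of the $n$ nodes, and the edge probability is $p$ inside it and $q$ elsewhere. With side information, the answer is governed by two numbers, $\lambda=K^2(p-q)^2/((n-K)q)$ and $H=K(\sqrt p-\sqrt q)^2$. If $\lambda\ge7$ or $H\le1$, then for every side information channel belief propagation converges geometrically to the true posterior marginals and has no phase transition. If $\lambda\le1/e$ and $H\ge10$, its error jumps as the side information improves, and if $H$ also exceeds an absolute constant, some side information makes it strictly suboptimal. The boundary $\lambda=1/e$ is sharp as $H\to\infty$, and the boundary $H=1$ cannot be raised. Belief propagation is also optimal at every signal strength when $K\ge n/4$ or $nq\le1$, which proves a prediction of the cavity method. Finally, the phase diagram without side information is found up to constants. A comparison of the two diagrams shows that side information can open a gap between belief propagation and optimal inference where the graph alone has none.
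\end{abstract}

\section{Introduction}
\label{intro}

Finding a densely connected group of nodes in a large graph is a basic problem in statistics, computer science and statistical physics. Its standard model is the one-community stochastic block model~\cite{Montanari,HWXlimits,HWXbp}. In applications the nodes usually carry attributes of their own, so the graph is accompanied by side information~\cite{Kadavankandy,SaadSingle}. Belief propagation combines the two observations at a cost per iteration that is linear in the number of edges. This paper asks when it loses nothing compared with an estimator of unlimited complexity.

Using the cavity method, Montanari~\cite{Montanari} predicted the answer without side information. If the community is large or the background degree is small, there should be no phase transition, and belief propagation should be optimal at every signal strength. Otherwise it should fail in an intermediate range of signal strengths. The rigorous results in~\cite{Montanari,HWXbp} concern a vanishing community fraction, where belief propagation succeeds above $\lambda=1/e$ and fails below. Side information was added to this analysis in~\cite{Kadavankandy,SaadSingle}. Saad and Nosratinia~\cite{SaadEXIT} brought the extrinsic information transfer (EXIT) method~\cite{tenBrink} to the problem. Their charts, computed numerically for diverging degrees, show the error of belief propagation dropping abruptly as the side information improves.

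When the community fraction and the degrees are fixed, every estimator has a positive residual error, and the issue is whether belief propagation attains the smallest one. For two symmetric communities with symmetric side information, this was settled by Yu and Polyanskiy~\cite{YuPolyanskiy}, following~\cite{MNS,MosselXuSide,ACGP}. Their proof depends on the symmetry between the two labels. Less is known without that symmetry. Mossel and Xu~\cite{MosselXuDeg} proved optimality for a community of size $n/2$ with diverging degrees and no side information. Chin and Sly~\cite{ChinSly} treat non-symmetric block models at sufficiently high signal-to-noise ratio. For a related two-community model, Stegehuis and Massouli\'e~\cite{Stegehuis} proved optimality on the condition that a scalar recursion has one fixed point, and observed that better side information can restore optimality.

This paper treats all community fractions, all bounded degrees and all side information channels. With $\lambda$ and $H$ as in the abstract, the results are as follows.
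\begin{itemize}
\item Belief propagation is optimal for every side information channel if $\lambda\ge7$ or $H\le1$. For large $H$, any fixed $\lambda>1/e$ suffices (Theorem~\ref{Th.opt}).
\item The same holds at every signal strength if $K\ge n/4$ or $nq\le1$. This proves the first prediction of~\cite{Montanari} and extends it to arbitrary side information (Theorem~\ref{Th.opt}).
\item Without side information, the region where belief propagation is suboptimal is identified up to absolute constants (Theorem~\ref{Th.graph}).
\item If $\lambda\le1/e$ and $H\ge10$, binary side information produces a jump of the kind seen in~\cite{SaadEXIT}. For larger $H$ it also makes belief propagation strictly suboptimal, even in models where belief propagation is optimal on the graph alone (Theorem~\ref{Th.side}).
\end{itemize}

The technical approach is an EXIT analysis that needs no Gaussian approximation. At bounded degree, the output information of an iteration is not a function of its input information, so there is no single EXIT curve. One can still bound the {\em slope}, meaning the ratio of an increase in output information to the increase in input information that caused it. We bound this slope by a mean square error evaluated under a whole range of priors. We then show that the same quantity controls the progress of belief propagation, which forces the slope below one. A second argument, based on Chernoff coefficients, gives a recursion that involves only $\lambda$ and $H$.

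Several ingredients come from earlier work. Contracting a potential between a channel and its degraded version, and using the Bhattacharyya coefficient as that potential, are ideas of Abbe, Cornacchia, Gu and Polyanskiy~\cite{ACGP}. Linear estimators on trees were used in~\cite{EKPS}. The moment recursion behind the constant $1/e$ and the comparison with exhaustive search follow~\cite{Montanari,HWXbp,HWXlimits}.

\section{System Model}
\label{sys}

Throughout, $\bu\triangleq1-u$ and logarithms are natural. The labels $x_1,\dots,x_n\in\{0,1\}$ are independent with $\Prob(x_i=1)=\kappa$, and the community is $C^*=\{i:x_i=1\}$. Given the labels, the edges of the graph $G$ are independent. An edge has probability $p=a/n$ if both endpoints are in $C^*$ and $q=b/n$ otherwise. The constants $\kappa\in(0,1)$ and $a>b>0$ are known and do not depend on $n$, and $K\triangleq\kappa n$.

Node $i$ has side information $y_i$ with distribution $W_{x_i}$, independent of everything else given $x_i$. The channel $W=(W_0,W_1)$ is any known pair of distributions on a common measurable space, not depending on $n$. The case $W_0=W_1$ means no side information. Define
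\begin{gather*}
\gamma\triangleq\frac{a-b}{b},\qquad \beta\triangleq\kappa\gamma,\qquad \lambda\triangleq\frac{\kappa^2(a-b)^2}{\bk b},\\
H\triangleq\kappa(\sqrt a-\sqrt b)^2,\qquad D\triangleq\kappa\Big(a\log\frac ab-a+b\Big).
\end{gather*}
The mean degree is $b$ outside the community and $b(1+\beta)$ inside it. We will use the identities
\begin{equation}
\label{ident}
\max_{0\le u\le1}\frac{u\bu}{1+\gamma u}=\frac{b}{(\sqrt a+\sqrt b)^2},\qquad\quad \frac H\lambda=\frac{\bk b}{\kappa(\sqrt a+\sqrt b)^2}.
\end{equation}
The first follows from $(1+\gamma u)/(u\bu)=1/u+(a/b)/\bu$ and the Cauchy--Schwarz inequality.

Belief propagation starts from the messages $m^0_{i\to j}=\Prob(x_i=1\,|\,y_i)$ and iterates
\begin{equation}
\label{BP}
\frac{m^{t+1}_{i\to j}}{1-m^{t+1}_{i\to j}}=\frac{\kappa}{\bk}\,\frac{dW_1}{dW_0}(y_i)\,e^{-b\beta}\prod_{k\in\mathcal N_i\setminus\{j\}}\big(1+\gamma\,m^t_{k\to i}\big),
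\end{equation}
where $\mathcal N_i$ is the set of neighbors of $i$ and the odds may be $0$ or $\infty$. The belief $\hat x_i^{t+1}$ is given by the same formula with the product over all of $\mathcal N_i$.

\begin{Definition}
Belief propagation is {\em optimal} if $\Delta_t\to0$ as $t\to\infty$, where
\[
\Delta_t\triangleq\limsup_{n\to\infty}\E\big[\big(\hat x_1^t-\Prob(x_1=1\,|\,G,\boldsymbol y)\big)^2\big].
\]
Its {\em residual error} is $M\triangleq\lim_{t\to\infty}\lim_{n\to\infty}\E[(x_1-\hat x_1^t)^2]$.
\end{Definition}

By orthogonality, the expectation in $\Delta_t$ is the excess mean square error of belief propagation over the best estimator. So belief propagation is not optimal if some estimator has asymptotic mean square error per node below $M$. If it is optimal, thresholding the beliefs at $\frac12$ also minimizes the asymptotic fraction of misclassified nodes, since the excess is at most $2\sqrt{\Delta_t}$.

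\section{Belief Propagation on the Tree}
\label{tree}

Consider a random tree whose root has a Bernoulli-$\kappa$ label. A node with label $x$ has $\mathrm{Pois}(\bk b)$ children with label $0$ and, independently, $\mathrm{Pois}(\kappa b(1+\gamma x))$ children with label $1$. Each node has side information drawn from $W$. Let $U_t$ be the posterior probability that the root has label $1$, given the tree and the side information down to depth $t$. Let $V_t$ be this probability when the labels at depth $t$ are also revealed. Then $U_t$ is a conditional expectation of $V_t$. Denote their laws by $\mu_t$ and $\mu_t'$.

A law $\mu$ on $[0,1]$ with mean $\kappa$ represents the binary-input channel
\[
P_0(du)=\frac{\bu}{\bk}\,\mu(du),\qquad P_1(du)=\frac u\kappa\,\mu(du),
\]
whose output is its own posterior under the prior $\kappa$. Write $\mu\preceq\mu'$ if $\int F\,d\mu\le\int F\,d\mu'$ for all convex $F$. By Blackwell's theorem~\cite{Blackwell}, this holds exactly when the first channel is a degraded version of the second.

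Suppose that each child of a node is observed through the channel $\mu$. If the node has label $x$, the outputs of its children form a Poisson process on $[0,1]$ with intensity
\begin{equation}
\label{intensity}
b(1+\gamma xu)\,\mu(du).
\end{equation}
Let $\T\mu$ be the law of the posterior of the node, given this process and its own side information. That posterior is computed by~\eqref{BP}. Thus $\mu_{t+1}=\T\mu_t$ and $\mu'_{t+1}=\T\mu'_t$, where $\mu_0$ represents $W$ and $\mu_0'$ is Bernoulli-$\kappa$. The map $\T$ preserves degradation, so
\[
\mu_t\preceq\mu_{t+1}\preceq\mu'_{t+1}\preceq\mu'_t .
\]

The following reduction from the graph to the tree is standard~\cite{Montanari,MosselXuSide}.

\begin{Lemma}
\label{Le.tree}
We have $M=\lim_t\E[U_t(1-U_t)]$ and $\Delta_t\le\E[(V_t-U_t)^2]$ for $t\ge1$. If $\E[(V_t-U_t)^2]\to0$ at a point $(\kappa,a,b,W)$, then $M$ is continuous at that point, with $W$ measured in total variation.
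\end{Lemma}

\begin{proof}
For fixed $t$, the depth-$t$ neighborhood of node $1$, with its labels and side information, converges in total variation to the first $t$ generations of the tree~\cite{Montanari,HWXbp}. When the two agree, $\hat x_1^t=U_t$. This gives the formula for $M$.

Let $A$ be the set of nodes within distance $t-1$ of node $1$. Let $V^{(n)}$ be the posterior of $x_1$ given $G$, $\boldsymbol y$ and all labels outside $A$. Under this conditioning, the law of the labels in $A$ is proportional to
\[
\prod_{i\in A}\Prob(x_i\,|\,y_i)\prod_{ij\in G}\Big(\frac ab\Big)^{x_ix_j}\prod_{ij\notin G}\Big(\frac{1-a/n}{1-b/n}\Big)^{x_ix_j},
\]
where the last two products run over pairs that meet $A$. The size of the neighborhood is bounded in probability, and $|C^*|/n\to\kappa$. So with high probability the last product is $(1+o(1))\exp(-b\beta\sum_{i\in A}x_i)$, uniformly in the labels in $A$. With this substitution the display is the posterior on the tree given the labels at depth $t$. Hence $(\hat x_1^t,V^{(n)})$ converges in law to $(U_t,V_t)$. Since $\Prob(x_1=1|G,\boldsymbol y)=\E[V^{(n)}|G,\boldsymbol y]$, Jensen's inequality gives the bound on $\Delta_t$.

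Finally, $\E[V_t(1-V_t)]\le M\le\E[U_t(1-U_t)]$. Both bounds are continuous in the parameters, because the law of the depth-$t$ labeled tree with its side information is continuous in total variation. They differ by $\E[(V_t-U_t)^2]$, which proves the last claim.
\end{proof}

Let $F$ be convex or concave with $|F''|\ge c>0$ on $(0,1)$, and $\mu_t'$-integrable. Conditional Jensen's inequality gives
\begin{equation}
\label{strong}
\E[(V_t-U_t)^2]\le\frac2c\,\Big|\int F\,d\mu_t'-\int F\,d\mu_t\Big|.
\end{equation}
To prove optimality, it therefore suffices to find one such $F$ for which the right side contracts.

\section{Optimality under Arbitrary Side Information}
\label{opt}

\begin{Theorem}
\label{Th.opt}
For each $\lambda_0>1/e$ there is a finite $H_0(\lambda_0)$ with the following property. Assume one of the conditions
\begin{enumerate}
\item[(i)] $H\le1$;
\item[(ii)] $2\sqrt\kappa+\beta\ge1$;
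\item[(iii)] $\lambda\ge7$;
\item[(iv)] $\lambda\ge\lambda_0$ and $H\ge H_0(\lambda_0)$ for some $\lambda_0>1/e$.
\end{enumerate}
Then, for every side information channel $W$, belief propagation is optimal and $M$ is continuous at $(\kappa,a,b,W)$. Moreover $\Delta_t\le B\theta^t$, where $B<\infty$ and $\theta<1$ depend on $(\kappa,a,b)$ but not on $W$. In particular, these conclusions hold whenever $\kappa\ge\frac14$ or $b\le1$.
\end{Theorem}

The proof is given in Section~\ref{proofopt}, after two pairs of lemmas. In each pair, the first lemma bounds a slope and the second bounds the progress of belief propagation.

\subsection{EXIT Analysis with Mutual Information}

Let $h$ be the binary entropy function. The mutual information between a label and its observation through $\mu$ is $I(\mu)=h(\kappa)-\int h\,d\mu$. For $w\in(0,1)$, define
\[
R_\mu(w)\triangleq\int\frac{dP_0\,dP_1}{\bar w\,dP_0+w\,dP_1}.
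\]
If the input of the channel is Bernoulli-$w$, the minimum mean square error is $w\bar wR_\mu(w)$. Hence $R_\mu\le1$, and $R_{\mu'}\le R_\mu$ when $\mu\preceq\mu'$. For $u\in[0,1]$, define
\[
\tau(u)\triangleq\frac{\kappa+\beta u}{1+\beta u},\qquad \nu(u)\triangleq\frac{\kappa b\gamma^2u\bu}{1+\gamma u},\qquad g(u)\triangleq\nu(u)\,(1-\tau(u)),
\]
and
\[
\rho(\mu)\triangleq\max_{0\le u\le1}\;g(u)\,R_\mu(\tau(u)).
\]

\begin{Lemma}
\label{Le.slope}
If $\mu\preceq\mu'$, then
\[
I(\T\mu')-I(\T\mu)\le\rho(\T\mu)\,\big(I(\mu')-I(\mu)\big).
\]
\end{Lemma}

\begin{proof}
Let $\eta(p_0,p_1)=(p_0+p_1)\,h\big(\frac{p_1}{p_0+p_1}\big)$. This function is homogeneous of degree one, so it can be applied to a pair of measures. For $z\in[0,1]$, put $\mu^z=(1-z)\mu+z\mu'$, and let $(Q_0,Q_1)$ be the channel represented by $\T\mu^z$. By~\eqref{intensity}, the conditional entropy $S(z)=\int h\,d(\T\mu^z)$ equals
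\[
\sum_{k\ge0}\frac{e^{-b}b^k}{k!}\iint\eta\Big(\bk\,dW_0,\;\kappa e^{-b\beta}\prod_{i=1}^k(1+\gamma u_i)\,dW_1\Big)\prod_{i=1}^k\mu^z(du_i).
\]
The $k$th term is a polynomial in $z$ whose derivative is at most $2ka^k/k!$ in absolute value. We may therefore differentiate term by term. By symmetry in $u_1,\dots,u_k$,
\[
S'(z)=\int f\,d(\mu'-\mu),\qquad f(u)\triangleq b\int\eta\big(\bk\,dQ_0,\;\kappa(1+\gamma u)\,dQ_1\big).
\]
Since $\partial^2\eta/\partial p_1^2=-p_0/(p_1(p_0+p_1))$,
\[
f''(u)=-\frac{\kappa\bk b\gamma^2}{1+\gamma u}\int\frac{dQ_0\,dQ_1}{\bk\,dQ_0+\kappa(1+\gamma u)\,dQ_1}
=-\frac{g(u)\,R_{\T\mu^z}(\tau(u))}{u\bu}.
\]
Now $\mu\preceq\mu^z$ gives $R_{\T\mu^z}\le R_{\T\mu}$, and $h''(u)=-1/(u\bu)$. Thus $f-\rho(\T\mu)h$ is convex, and its integral against $\mu'-\mu$ is non-negative. This says that
\[
-S'(z)\le\rho(\T\mu)\big(I(\mu')-I(\mu)\big).
\]
Integrating over $z$ completes the proof.
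\end{proof}

The product $g(u)R(\tau(u))$ appears again when we bound the gain made in one iteration.

\begin{Lemma}
\label{Le.linear}
For every $\mu$ and every $u\in(0,1)$,
\[
\frac1{R_{\T\mu}(u)}\ge1+\nu(u)-g(u)\,R_\mu(\tau(u)).
\]
\end{Lemma}

\begin{proof}
Give the parent a Bernoulli-$u$ label $x$. Let $Y$ be the sum of $\gamma v/(1+\gamma uv)$ over the outputs $v$ of its children. By~\eqref{intensity},
\[
\E[Y|x=1]-\E[Y|x=0]=\E[\mathrm{var}(Y|x)]=J,\qquad J\triangleq\int\frac{b\gamma^2v^2}{1+\gamma uv}\,\mu(dv).
\]
So $\mathrm{cov}(x,Y)=u\bu J$ and $\mathrm{var}(Y)=J+u\bu J^2$. The best affine estimator of $x$ from $Y$ has mean square error $u\bu/(1+u\bu J)$. Hence $1/R_{\T\mu}(u)\ge1+u\bu J$. Next,
\[
\frac{v^2}{1+\gamma uv}=\frac1{1+\gamma u}\Big(v-\frac{v\bar v}{1+\gamma uv}\Big),\qquad
R_\mu(\tau(u))=\frac{1+\beta u}{\kappa\bk}\int\frac{v\bar v}{1+\gamma uv}\,\mu(dv).
\]
Since $\mu$ has mean $\kappa$ and $1-\tau(u)=\bk/(1+\beta u)$, these give $u\bu J=\nu(u)-g(u)R_\mu(\tau(u))$.
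\end{proof}

\subsection{EXIT Analysis with Chernoff Coefficients}

For $s>0$, define
\[
F_s(u)\triangleq\Big(\frac u\kappa\Big)^{s}\Big(\frac{\bu}{\bk}\Big)^{1-s},\qquad
\Phi_s(\mu)\triangleq\int F_s\,d\mu=\int dP_1^{\,s}\,dP_0^{\,1-s}.
\]
Then $Z\triangleq\Phi_{1/2}$ is the Bhattacharyya coefficient. Equation~\eqref{intensity} and the exponential formula for Poisson processes give
\begin{equation}
\label{chernoff}
\Phi_s(\T\mu)=\Phi_s(\mu_0)\exp\Big(\int f_s\,d\mu\Big),\qquad f_s(u)\triangleq b\big[(1+\gamma u)^s-1-s\gamma u\big].
\end{equation}

\begin{Lemma}
\label{Le.chslope}
Let $s=\frac12$ or $s\in(1,2]$. Let $\mu\preceq\mu'$, and let $\Phi_s(\mu')$ and $\Phi_s(\mu_0)$ be finite. Then
\[
|\Phi_s(\T\mu')-\Phi_s(\T\mu)|\le C_s\max\{\Phi_s(\T\mu),\Phi_s(\T\mu')\}\;|\Phi_s(\mu')-\Phi_s(\mu)|,
\]
where $C_{1/2}=H^{3/2}/\sqrt\lambda$, and $C_s=4H\big(\frac{\kappa a}{\bk b}\big)^{s-1}$ for $s\in(1,2]$.
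\end{Lemma}

\begin{proof}
The functions $f_s$ and $F_s$ are both concave or both convex, and
\[
\frac{f_s''(u)}{F_s''(u)}=b\gamma^2\kappa^s\bk^{1-s}\,\frac{u^{2-s}\,\bu^{1+s}}{(1+\gamma u)^{2-s}}\le C_s.
\]
For $s=\frac12$ the inequality follows from~\eqref{ident}. For $s\in(1,2]$ it follows from $u/(1+\gamma u)\le b/a$ and $\kappa(a-b)^2/a\le4H$. So $C_sF_s-f_s$ is concave or convex together with $F_s$, and therefore
\[
\Big|\int f_s\,d(\mu'-\mu)\Big|\le C_s\,|\Phi_s(\mu')-\Phi_s(\mu)|.
\]
Now use~\eqref{chernoff} and $|e^x-e^y|\le\max\{e^x,e^y\}\,|x-y|$.
\end{proof}

\begin{Lemma}
\label{Le.bhat}
For $z\ge0$ define
\[
\chi(z)\triangleq\bigg(\frac z{\sqrt\lambda}+\sqrt{\frac{z^2}\lambda+\frac1H}\bigg)^{-2}.
\]
Let $Z_\infty=\lim_tZ(\mu_t)$ and $\chi_\infty=\chi(Z_\infty)$. Then
\begin{equation}
\label{Zfix}
Z_\infty\le e^{-\chi_\infty/2}.
\end{equation}
Moreover, if $C_{1/2}Z_\infty\ge1$, then
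\begin{equation}
\label{lambdabound}
\lambda\le\chi_\infty(\chi_\infty+3)^2e^{-\chi_\infty}.
\end{equation}
\end{Lemma}

\begin{proof}
We have $-2f_{1/2}(u)=\big(\sqrt{b\bu+au}-\sqrt{b}\big)^2$. Put $m=\sqrt{b\bu/u}$, and let $\E_1$ denote integration against $P_1(du)=u\,\mu(du)/\kappa$. Then
\begin{align*}
-2\log Z(\T\mu)&\overset{(a)}{\ge}\E_1\frac{\kappa(a-b)^2}{\big(\sqrt{m^2+a}+\sqrt{m^2+b}\big)^2}\\
&\overset{(b)}{\ge}\E_1\frac{\kappa(a-b)^2}{\Big(m+\sqrt{m^2+(\sqrt a+\sqrt b)^2}\Big)^2}
\;\overset{(c)}{\ge}\;\chi(Z(\mu)),
\end{align*}
where
\begin{itemize}
\item $(a)$ follows from~\eqref{chernoff} and $Z(\mu_0)\le1$;
\item $(b)$ holds because $x\mapsto\sqrt{m^2+x^2}-m$ is convex and vanishes at $0$, and so is superadditive on $[0,\infty)$;
\item $(c)$ is Jensen's inequality, together with $\E_1m=Z(\mu)\sqrt{\bk b/\kappa}$. The integrand is convex in $m$ because $(m+\sqrt{m^2+c^2})^{-2}=c^{-4}(\sqrt{m^2+c^2}-m)^2$.
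\end{itemize}
The sequence $Z(\mu_t)$ is non-increasing. Taking $\mu=\mu_t$ and $t\to\infty$ proves~\eqref{Zfix}.

Suppose that $C_{1/2}Z_\infty\ge1$, so that $Z_\infty>0$. Put $\phi=\chi_\infty/H\in(0,1)$. Solving the definition of $\chi$ for $z$ gives
\[
Z_\infty=\frac{\sqrt\lambda\,(1-\phi)}{2\sqrt{\chi_\infty}},\qquad\text{hence}\qquad C_{1/2}Z_\infty=\frac{\chi_\infty(1-\phi)}{2\phi^{3/2}}.
\]
Therefore $\chi_\infty(1-\phi)\ge2\phi^{3/2}\ge2-3(1-\phi)$, that is, $2/(1-\phi)\le\chi_\infty+3$. Also,~\eqref{Zfix} now reads $\lambda\le4\chi_\infty e^{-\chi_\infty}/(1-\phi)^2$. The two inequalities give~\eqref{lambdabound}.
\end{proof}

We record three consequences of~\eqref{chernoff} for the case of no side information. Put $\Phi_{s,t}=\Phi_s(\mu_t)$, so that $\Phi_{s,0}=1$. Let $L=dP_1/dP_0$ and $\epsilon=\frac{\kappa a}{\bk b}$. By~\eqref{ident}, $\epsilon\le\lambda/H$. We have
\[
f_2=b\gamma^2u^2,\qquad f_3=(3+\gamma u)f_2,\qquad -f_{1/2}\ge\frac{f_2}{8(1+\gamma u)},
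\]
as well as
\[
f_2\,d\mu=\frac{\lambda L^2\,dP_0}{1+\kappa L/\bk},\qquad \Big(1+\frac{\kappa L}{\bk}\Big)(1+\gamma u)=1+\epsilon L .
\]
Using $\gamma u\le\epsilon L$ and $1/(1+\epsilon L)\ge1-\epsilon L$, we obtain
\begin{align}
\lambda(\Phi_{2,t}-\epsilon\Phi_{3,t})\le\log\Phi_{2,t+1}&\le\lambda\Phi_{2,t},\label{mom2}\\
\log\Phi_{3,t+1}&\le\lambda(3\Phi_{2,t}+\epsilon\Phi_{3,t}),\label{mom3}\\
\log Z(\mu_{t+1})&\le-\tfrac18\lambda(\Phi_{2,t}-\epsilon\Phi_{3,t}).\label{momZ}
\end{align}

\subsection{Proof of Theorem~\ref{Th.opt}}
\label{proofopt}

Put $\rho_t=\rho(\mu_t)$. By Lemma~\ref{Le.slope}, the step from $t$ to $t+1$ multiplies the gap $I(\mu'_t)-I(\mu_t)$ by at most $\rho_{t+1}$. By Lemma~\ref{Le.chslope}, it multiplies $Z(\mu_t)-Z(\mu'_t)$ by at most $C_{1/2}Z(\mu_{t+1})$. Both gaps are at most $1$. Both factors are non-increasing in $t$, and side information can only decrease them.

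By~\eqref{strong} and Lemma~\ref{Le.tree}, it is therefore enough to show, {\em without side information}, that
\[
\rho_\infty\triangleq\lim_t\rho_t<1\qquad\text{or}\qquad C_{1/2}Z_\infty<1 .
\]

{\em Condition (i).} By~\eqref{ident}, $\nu(u)\le H$. Also $1-\tau(u)\le\bk$. Hence $\rho_t\le\bk H<1$.

{\em Condition (ii).} Let $u\in[0,1]$ and $w=\tau(u)\in(0,1)$. The difference $\nu(w)-g(u)$ has the sign of $w(1+\gamma u)-u\bu(1+\gamma w)$. Multiplying this expression by $\kappa(1+\beta u)$ gives
\[
(\kappa+\beta u)^2-u\bu\big(\kappa+\kappa\beta+\kappa\beta u+\beta^2u\big)
=\kappa\big[u^2-(1-\beta)u+\kappa\big]+\beta(\kappa+\beta)u^3 .
\]
Under (ii) the bracket is at least $(u-\sqrt\kappa)^2$, so the right side is positive on $[0,1]$. Also $\nu(w)-g(w)=\nu(w)\tau(w)>0$. By compactness there is $\delta>0$ such that
\[
\nu(w)\ge\delta+\max\{g(u),g(w)\}\qquad\text{for all }u\in[0,1].
\]
Apply Lemma~\ref{Le.linear} at the prior $w$, and use $g(w)R_{\mu_t}(\tau(w))\le\min\{g(w),\rho_t\}$. This gives
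\[
\frac1{R_{\mu_{t+1}}(w)}\ge1+\delta+(g(u)-\rho_t)_+ .
\]
Hence $\rho_{t+1}\le\max_u g(u)/\big(1+\delta+(g(u)-\rho_t)_+\big)$, and in the limit
\[
\rho_\infty\le\max_u\frac{g(u)}{1+\delta+(g(u)-\rho_\infty)_+}.
\]
If $\rho_\infty\ge1$, then $g(u)\le\rho_\infty\big(1+(g(u)-\rho_\infty)_+\big)$ for every $u$. The maximum would then be strictly less than $\rho_\infty$, a contradiction. So $\rho_\infty<1$.

{\em Condition (iii).} On $[0,\infty)$, the function $x(x+3)^2e^{-x}$ increases up to $x=\sqrt3$ and then decreases. Its maximum is $6.86\ldots<7$. So~\eqref{lambdabound} fails and $C_{1/2}Z_\infty<1$.

{\em Condition (iv).} By the previous case we may assume $\lambda_0\le\lambda\le7$. Take $H\ge36$, so that $\epsilon\le7/H<1$. By~\eqref{mom2} and~\eqref{mom3}, $\Phi_{3,t}$ is bounded by a constant that depends only on $t$.

Define $d_0=1$ and $d_{t+1}=e^{\lambda_0d_t}$. Since $d_{t+1}\ge e\lambda_0d_t$ and $e\lambda_0>1$, we can fix $t$ with $\lambda_0d_t\ge25$. By~\eqref{mom2} and induction, $\Phi_{2,t}\ge d_t-o(1)$ as $H\to\infty$, uniformly in the other parameters. So for $H\ge H_0(\lambda_0)$,~\eqref{momZ} gives $Z_\infty\le e^{-3}<\frac1{20}$. Then
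\[
\chi_\infty^{-1/2}\le\frac{2Z_\infty}{\sqrt\lambda}+\frac1{\sqrt H}\le\frac{\sqrt e}{10}+\frac16<\frac13 .
\]
For $\chi_\infty>9$, the right side of~\eqref{lambdabound} is less than $1296\,e^{-9}<1/e$. So~\eqref{lambdabound} fails and $C_{1/2}Z_\infty<1$.

Finally, $\kappa\ge\frac14$ implies (ii). If $b\le1$, then either $\beta\ge1$ and (ii) holds, or $H\le\kappa(a-b)=b\beta<1$ and (i) holds. \hfill$\square$

\section{Phase Transitions}
\label{trans}

We first locate the region of suboptimality for the graph alone, and then show how side information changes it. Put $r=a/b$ and $\ell=1+\log r$. The ratio $D/(H\ell)$ is a continuous positive function of $r\in(1,\infty)$, with limits $2$ and $1$ at the two ends. Hence there are absolute constants $c_1,c_2>0$ such that
\begin{equation}
\label{DH}
c_1H\ell\le D\le c_2H\ell .
\end{equation}

Suppose that there is no side information and $\lambda\le1/e$. Then~\eqref{mom2} gives $\Phi_{2,t}\le e$ for all $t$. We have $\E[U_t^2]\le\kappa^2\Phi_{2,t}/\bk$, and $Z(\mu_t)=\E_1L^{-1/2}\ge\Phi_{2,t}^{-1/2}$ by Jensen's inequality. Therefore, in this case,
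\begin{equation}
\label{blind}
M\ge\kappa\Big(1-\frac{e\kappa}{\bk}\Big),\qquad Z_\infty\ge e^{-1/2}.
\end{equation}

\subsection{The Graph Alone}

\begin{Theorem}
\label{Th.graph}
There are absolute constants $0<c<C<\infty$ such that the following statements hold without side information.
\begin{enumerate}
\item[(i)] If $\lambda\ge7$ or $D\le c\log\frac e\kappa$, belief propagation is optimal.
\item[(ii)] If $\lambda\le1/e$ and $D\ge C\log\frac e\kappa$, belief propagation is not optimal.
\item[(iii)] Fix $\alpha>1$ and $b>e\alpha^2$, and let $a=b+\alpha/\kappa$, so that $H<\alpha$. For all sufficiently small $\kappa$, belief propagation is not optimal.
\end{enumerate}
\end{Theorem}

\begin{proof}
{\em Part (i).} By Theorem~\ref{Th.opt} we may assume $D\le c\log\frac e\kappa$ and $\kappa<\frac14$. Then $\log\frac{\bk}\kappa\ge\frac13\log\frac e\kappa$. Take $\sigma=1/\ell$ and $s=1+\sigma$, so that $r^\sigma\le e$. For $t\ge1$,~\eqref{chernoff} and Taylor's formula give
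\[
\log\Phi_s(\mu_t')\le\log\Phi_s(\mu_1')=\kappa f_s(1)=\kappa b\,s\sigma\int_1^r(r-x)x^{\sigma-1}dx\le2e\sigma D .
\]
By~\eqref{DH}, $4eH\le e^{4H}\le e^{4\sigma D/c_1}$. So for $t\ge1$ the factor in Lemma~\ref{Le.chslope} satisfies
\[
C_s\Phi_s(\mu'_{t+1})\le\exp\Big\{\sigma\Big[\Big(2e+\frac4{c_1}\Big)D-\log\frac{\bk}\kappa\Big]\Big\}.
\]
This is less than $1$ if $c$ is a small enough absolute constant. Optimality follows from~\eqref{strong} with $F=F_s$ and Lemma~\ref{Le.tree}.

{\em Part (ii).} Since $\log r\le r-1$ and $b\beta^2\le\lambda\le1/e$,
\begin{equation}
\label{Dupper}
D\le b\beta\log r\le\frac1{e\beta}\log\Big(1+\frac\beta\kappa\Big).
\end{equation}
The last expression decreases in $\beta$. It is at most $1/(e\kappa)$, and it is less than $\log\frac e\kappa$ when $\beta\ge1$. So for $C\ge1$ the hypothesis forces $\kappa\le1/(eC)$ and $\beta<1$. Then $r<2/\kappa$ and $\ell\le2\log\frac e\kappa$, so~\eqref{DH} gives $H\ge C/(2c_2)$. Choose $C>64$ large enough that $H\ge32$.

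Condition on the labels, with $|C^*|=(\kappa+o(1))n$. Let $e(S)$ count the edges inside $S$, let $k=\lfloor\kappa n\rfloor$, and let $\hat C$ maximize $e(S)$ over sets of size $k$. Comparison with a set that differs from $C^*$ in $o(n)$ nodes shows that $e(\hat C)\ge a\kappa^2n/2-o(n)$ with high probability.

Let $S$ have size $k$, and suppose that $T=S\cap C^*$ has size at most $k/2$. Put $z=(a-b)\kappa^2n/8$. The variables $e(T)$ and $e(S)-e(T)$ are binomial, with means at most $a\kappa^2n/8$ and $b\kappa^2n/2$. The sum of their means is at most $b\kappa^2n/2+z$. By the Chernoff bound, a binomial variable with mean at most $m$ exceeds its mean by $z$ with probability at most $\exp(-\frac z2\log(1+\frac zm))$. For the two variables above, this is at most
\[
e^{-\kappa nH/32}\qquad\text{and}\qquad e^{-\kappa nD/64},
\]
respectively. The first bound uses $\log(1+x)\ge x/2$ on $[0,1]$ and $\kappa(a-b)^2/a\ge H$. The second uses $\log(1+\gamma/4)\ge\frac14\log r$ and~\eqref{Dupper}.

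There are at most $2^{|C^*|}$ sets $T$ and at most $(e/\kappa)^{\kappa n}$ sets $S$. By the two union bounds, with high probability every such $S$ satisfies
\[
e(S)\le b\kappa^2n/2+3z=a\kappa^2n/2-z .
\]
Thus $|\hat C\cap C^*|>k/2$. The estimator $\frac12\,1_{\{i\in\hat C\}}$ then has mean square error per node at most $\frac34\kappa+o(1)$. Since $\kappa<\frac1{12}$,~\eqref{blind} gives $M>\frac34\kappa$.

{\em Part (iii).} For small $\kappa$ we have $\lambda=\alpha^2/(\bk b)\le1/e$, so~\eqref{blind} applies. Given the labels, $G$ is the union of two independent Erd\H{o}s--R\'enyi graphs. The first, $G_0$, has edge probability $b/n$ on all nodes. The second, $G_1$, lives on $C^*$ and has mean degree $\alpha+o(1)$. The following three facts hold with high probability.
\begin{itemize}
\item Since $\alpha>1$, the giant component of $G_1$ has at least $4\delta\kappa n$ more edges than nodes, where $\delta>0$ depends only on $\alpha$~\cite[Ch.~5]{JLR}.
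\item The sum of the squared degrees in $G_1$ is at most $3\alpha^2\kappa n$.
\item For small $\kappa$, every set $S$ with $|S|\le2\kappa n$ spans at most $(1+\delta)|S|$ edges of $G_0$. Indeed, the expected number of exceptions is at most
\[
\sum_{1\le j\le2\kappa n}\big[e(eb/2)^{1+\delta}(j/n)^\delta\big]^j=o(1).
\]
\end{itemize}
Let $\hat C$ maximize $e(S)-|S|$ over $|S|\le2\kappa n$. By the first and third facts, $\hat C$ spans at least $2\delta\kappa n$ edges of $G_1$. By the second fact and the Cauchy--Schwarz inequality, $|\hat C\cap C^*|\ge\zeta\kappa n$ with $\zeta=\delta^2/\alpha^2$. The estimator $\frac\zeta2\,1_{\{i\in\hat C\}}$ has mean square error per node at most $\kappa(1-\zeta^2/2)+o(1)$. As $\zeta$ does not depend on $\kappa$, this is less than the bound~\eqref{blind} for small $\kappa$.
\end{proof}

\subsection{The Effect of Side Information}

For $\psi\in(0,1]$, let $W^\psi$ be the following binary screening test. A member of the community always has $y_i=1$. Any other node has $y_i=1$ with probability $\psi$ and $y_i=0$ otherwise. The test is useless at $\psi=1$ and improves as $\psi$ decreases. Write $M(\psi)$ for the residual error under $W^\psi$.

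\begin{Theorem}
\label{Th.side}
There is an absolute constant $C'$ such that the following statements hold whenever $\lambda\le1/e$.
\begin{enumerate}
\item[(i)] If $H\ge10$, then $M(\psi)$ has a discontinuity in $(0,e\lambda]$.
\item[(ii)] If $H\ge C'$, then belief propagation is not optimal under $W^\psi$ with $\psi=e\lambda$.
\end{enumerate}
\end{Theorem}

\begin{proof}
A node with $y_i=0$ sends the message $0$, which contributes the factor $1$ in~\eqref{BP}. Such nodes can therefore be deleted. The fraction that remains is $\omega=\kappa+\psi\bk$. The remaining nodes follow a model without side information, with parameters
\[
\tilde\kappa=\kappa/\omega,\qquad\tilde a=\omega a,\qquad\tilde b=\omega b .
\]
We mark the quantities of this reduced model by a tilde. It has the same $r$, $H$ and $D$ as the original, whereas $\tilde\lambda=\lambda/\psi$. On the tree the reduction is exact:
\begin{equation}
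\label{reduce}
\mu_t=(1-\omega)\,\delta_0+\omega\,\tilde\mu_t ,
\end{equation}
where $\delta_0$ is the point mass at $0$.

{\em Part (i).} We follow $\tilde Z_\infty$ as $\psi$ ranges over $(0,e\lambda]$. At $\psi=e\lambda$,~\eqref{blind} gives $\tilde Z_\infty\ge e^{-1/2}$. As $\psi\to0$ we have $\tilde\lambda\to\infty$, so~\eqref{Zfix} gives $\limsup\tilde Z_\infty\le e^{-H/2}\le e^{-5}$.

The value $e^{-4}$ is never taken. Indeed, if $\tilde Z_\infty=e^{-4}$, then $\tilde\lambda\ge1/e$ and $H\ge10$ give
\[
\tilde\chi_\infty\ge\Big(e^{-7/2}+\sqrt{e^{-7}+0.1}\Big)^{-2}>(0.35)^{-2}>8,
\]
which contradicts~\eqref{Zfix}. So $\tilde Z_\infty$ is not continuous in $\psi$.

Let $U^\psi$ be the limit of the martingale $U_t$ under $W^\psi$. For $\psi<\psi'$, the output of $W^{\psi'}$ can be generated from that of $W^\psi$ by changing zeros to ones at random. Under this coupling $U^{\psi'}$ is a conditional expectation of $U^\psi$, so
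\[
\E[(U^\psi-U^{\psi'})^2]=M(\psi')-M(\psi).
\]
If $M$ were continuous on $(0,e\lambda]$, then $\E\sqrt{U^\psi(1-U^\psi)}$ would be continuous as well. By~\eqref{reduce} this expectation equals $\omega\sqrt{\tilde\kappa(1-\tilde\kappa)}\,\tilde Z_\infty$, which is not continuous.

{\em Part (ii).} Now $\tilde\lambda=1/e$. By~\eqref{ident}, $(1-\tilde\kappa)/\tilde\kappa=eH(1+\sqrt r)^2\le4eHr$. Therefore
\[
\log\frac e{\tilde\kappa}\le\ell\,\big(1+\log(1+4eH)\big).
\]
By~\eqref{DH}, $D\ge C\log(e/\tilde\kappa)$ once $H$ exceeds an absolute constant $C'$. So the reduced model satisfies the hypotheses of Theorem~\ref{Th.graph}(ii).

Given $\boldsymbol y$, the $(\omega+o(1))n$ remaining nodes have independent Bernoulli-$\tilde\kappa$ labels, and their graph has parameters $\tilde a+o(1)$ and $\tilde b+o(1)$. The union bounds in the proof of Theorem~\ref{Th.graph}(ii) have exponential slack and are not affected by these corrections. Use the estimator from that proof on the remaining nodes, and $0$ on the deleted ones. Its mean square error per node is at most $\frac34\omega\tilde\kappa+o(1)$, whereas $M(\psi)=\omega\tilde M>\frac34\omega\tilde\kappa$.
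\end{proof}

Several conclusions follow from the three theorems.
\begin{itemize}
\item Belief propagation is optimal for all side information if $\lambda\ge7$ or $H\le1$, and fails for some side information if $\lambda\le1/e$ and $H\ge C'$. The constants do not depend on the community fraction or on the degrees.

\item Two boundaries are exact. By Theorems~\ref{Th.opt}(iv) and~\ref{Th.side}(ii), the boundary in $\lambda$ tends to $1/e$ as $H\to\infty$. By Theorem~\ref{Th.graph}(iii), the condition $H\le1$ cannot be replaced by $H\le\alpha$ for any $\alpha>1$.

\item Side information can create a gap. Fix $a/b$ and $H\ge C'$, and let $\kappa$ be small. Then $D$ is fixed and $\lambda$ is small. Belief propagation is optimal at $\psi=1$ by Theorem~\ref{Th.graph}(i), and it is not optimal at $\psi=e\lambda$. It is optimal again for $\psi\le\lambda/7$, by Theorem~\ref{Th.opt} applied to the reduced model. Thus a moderately good test brings the community within reach of exhaustive search before it brings it within reach of belief propagation.

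\item The infimum of the background degrees $b$ at which belief propagation can be suboptimal lies in $[1,e]$, by Theorems~\ref{Th.opt} and~\ref{Th.graph}(iii).

\item The supremum of the community fractions at which a jump can occur lies in $[\frac1{110},\frac14]$. For the lower end, take $\kappa=\frac1{110}$, $\lambda=1/e$ and $b\to\infty$, so that $H\to109/(4e)>10$. For comparison, the cavity calculation of~\cite{Montanari} places the critical fraction near $0.04$ for large degrees and no side information.
\end{itemize}

\section{Conclusion}
\label{con}

This paper develops an EXIT analysis that is rigorous at bounded degree and applies it to the detection of one community. Up to absolute constants, belief propagation is optimal for all side information exactly when $\lambda$ is large or $H$ is small. For the graph alone, the second condition is replaced by $D$ being small compared with $\log(e/\kappa)$. In the range between these two conditions, side information itself produces a phase transition and a gap to optimal inference. The exact boundary between the regions of Theorems~\ref{Th.opt} and~\ref{Th.side} is not determined here. In particular, it remains open whether $\lambda\ge1$ always implies optimality.

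\end{document}
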